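# Cost and Accuracy of Clique Number Bounds Based on Nonnegative Tensors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wilf's upper bound on the clique number, and its hypergraph refinements due to Rota Bulò and Pelillo, are increasing functions of the spectral radius of a tensor whose entries are polynomials, with nonnegative coefficients, in the edge indicators of the graph. We determine, up to a power of $\log n$, how accurate a bound of this kind can be on the random graph $G(n,p)$, with $p$ fixed, for a given expected cost of building the tensor. The order of the tensor, its coefficients and the precision of the spectral radius are unrestricted. For large $n$ and $1\le m\le n$, every such bound of expected cost at most $nm^{\frac12\log_{1/p}m}$ is at least $n/(m\ln^5 n)$, except with probability $e^{-nm}$. The construction of Rota Bulò and Pelillo, applied to blocks of $m$ vertices, gives $O((n/m)\log n)$ at the same order of cost. We also show that a bound of this kind which is exact on complete multipartite graphs has cost $\exp(\Omega(\sqrt{n/\log n}))$ on one of them. The proofs carry Razborov's approximation method from circuits to fixed points of monotone maps.

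## 1 Introduction

All graphs in this paper have vertex set $V=\{1,\dots,n\}$, with $n\ge 3$. A *clique* is a set of pairwise adjacent vertices; the empty set and the singletons count as cliques. The *clique number* $\omega(G)$ is the largest size of a clique of $G$. For $Q\subseteq V$, we write $K_Q$ for the graph on $V$ whose edges are the pairs inside $Q$. The random graph $G(n,p)$ contains each pair independently with probability $p$, and we put $b=1/p$.

Since $\omega(G)$ is hard to compute, much work has gone into bounds that can be read from an eigenvalue. Wilf [1] proved that $\omega(G)\le\rho(G)+1$, where $\rho(G)$ is the spectral radius of the adjacency matrix. Starting from a theorem of Sós and Straus [2], Rota Bulò and Pelillo [3] turned this inequality into a hierarchy. The *$k$-clique $(k+1)$-graph* of $G$ is the hypergraph with a vertex for each $k$-clique of $G$ and, for each $(k+1)$-clique, an edge made of its $k$-subsets.

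**Theorem 1 (Rota Bulò–Pelillo).** *Let $k\ge1$, and let $\rho(H)$ be the spectral radius of the adjacency tensor of the $k$-clique $(k+1)$-graph $H$ of $G$, taken to be $0$ if $H$ has no edges. Then*
$$\omega(G)\le\frac{\rho(H)}{k!}+k .$$

In the experiments of [3] on random graphs, the bound improved as $k$ grew, at a cost dominated by the construction of $H$. On dense graphs, the bound of Amin and Hakimi [4] remained better. Semidefinite bounds, such as the theta function of Lovász [5], were set aside.

This leaves a basic question. If $H$ may be replaced by any other hypergraph or nonnegative tensor that grows with $G$, how much accuracy can a given cost buy? In particular, can such a bound compete with the theta function? For fixed $p$, the latter is of order $\sqrt n$ on $G(n,p)$ [6], while the clique number is $(2+o(1))\log_b n$ [7].

We answer this for tensors whose entries are polynomials with nonnegative coefficients in the edge indicators. We call the resulting bounds *spectral bounds*. Their *cost*, defined in Section 2, counts the terms present in the tensor and the cliques visited in finding them. The computation of the spectral radius is free. Our results are as follows.

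- For fixed $p$, the best value on $G(n,p)$ at expected cost $nm^{\frac12\log_b m}$ is $n/m$, up to a power of $\log n$ (Theorems 4 and 5). It is attained by applying Theorem 1 to blocks of $m$ vertices. Thus polynomial cost gives no better than $n^{1-o(1)}$, and matching the theta function costs $n^{(1/8+o(1))\log_b n}$.
- The lower limit fails with probability at most $e^{-nm}$. It therefore persists if the tensor is chosen, after inspecting the graph, among $2^{nm}$ candidates of that expected cost (Corollary 2).
- A spectral bound whose cost never exceeds $N\ge n$ is $\Omega(n/(\log N\log n))$ on some complete multipartite graph with $O(\log N)$ parts (Theorem 6). The bounds of Lovász and of Amin and Hakimi are exact on these graphs.

The closest earlier work is in monotone circuit complexity. We build on the approximation method of Razborov [8] and Alon and Boppana [9], which Pudlák [10] extended to real-valued gates. We also use the probabilistic sunflowers of Rossman [11] and of Cavalar, Kumar and Rossman [12]. Błasiok and Meierhöfer [13] showed that monotone Boolean circuits of polynomial size can distinguish $G(n,1/2)$ from cliques of size $n/2^{C\sqrt{\log n}}$ for every constant $C$, but not for unbounded $C$. They also proved a lower bound of $2^{n^{1/2-o(1)}}$ for computing the clique number; see also [14]. Monotone circuits with linear programming gates, charged for the bit length of their data, are treated in [15].

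These results do not cover spectral bounds. A spectral radius is defined by a cyclic system of equations. The number of iterations needed to tell two spectral radii apart depends on their difference, which may be arbitrarily small. Moreover, a tensor can be cheap to build although the list of all its possible terms is huge. We handle both points by approximating a fixed point directly (Sections 3 and 4). The same argument gives the constant $\frac12$ in the exponent, and a conditioning argument gives the exponentially small failure probability (Section 5).

## 2 Spectral Bounds and Their Cost

Let $T$ be a nonnegative tensor of order $r\ge2$ and dimension $d$, not necessarily symmetric. For $\mathbf x\in\mathbb R^d$, put
$$(T\mathbf x^{r-1})_i=\sum_{j_1,\dots,j_{r-1}}T_{i,j_1,\dots,j_{r-1}}\,x_{j_1}\cdots x_{j_{r-1}} .$$
The *spectral radius* $\rho(T)$ is the largest $\lambda$ for which the equations $(T\mathbf x^{r-1})_i=\lambda x_i^{r-1}$ have a nonzero nonnegative solution. It satisfies the Collatz–Wielandt formula [16, Theorem 3]
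$$\rho(T)=\inf_{\mathbf x>\mathbf 0}\ \max_i\frac{(T\mathbf x^{r-1})_i}{x_i^{r-1}} . \tag{1}$$
In particular, $\rho(T)$ is nondecreasing in every entry of $T$.

A *scheme* is a tensor $T$ whose entries are polynomials with nonnegative real coefficients in variables $z_e$, one for each pair $e\in\binom V2$. The tensor $T(G)$ is obtained by setting $z_e=1$ for the edges of $G$ and $z_e=0$ for the other pairs. A *spectral bound* is a function
$$U(G)=\phi\bigl(\rho(T(G))\bigr),$$
where $T$ is a scheme and $\phi$ is nondecreasing, such that $\omega(G)\le U(G)$ for every graph $G$ on $V$. Both $T$ and $\phi$ may depend on $n$ in any way.

This class contains Wilf's bound and every level of Theorem 1. It also contains every upper bound that is a nondecreasing function of the spectral radius of the signless Laplacian, the nonbacktracking matrix, or a tensor of weighted subgraph counts. It does not contain bounds that use signed matrices or the entries of an eigenvector.

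A *term* of a scheme is a monomial of one of its entries, together with the position of that entry. The *support* of a term is the union of the pairs $e$ whose variables occur in it. A support is therefore empty or has at least two vertices. We assume that a scheme comes with a *search family* $\mathcal S$. This is any family of subsets of $V$ that contains all supports, and in which every nonempty member arises from another member by adding one vertex. The *cost* on $G$ is
$$r\cdot\#\{\text{terms whose support is a clique of }G\}+\#\{S\in\mathcal S: S\text{ is a clique of }G\}. \tag{2}$$

The first summand is at most the space needed to list the terms that survive in $T(G)$. The second counts the cliques met when supports are grown one vertex at a time. Some charge of this kind is necessary, since otherwise the $1\times1$ matrix that counts $k$-cliques would be free on all graphs without them.

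A scheme with $M$ terms has a search family for which the cost never exceeds $(r+n)M+1$. Our results therefore also apply when one simply counts all terms. Nothing is charged for the dimension, the coefficients, or the evaluation of $\rho$ and $\phi$.

## 3 A Comparison Theorem for Monotone Systems

In this section and the next, we fix an integer $c\ge2$ and numbers $1\ge\sigma_0\ge\dots\ge\sigma_c>0$. We put $\sigma_t=\sigma_c$ for $t>c$, and define
$$w_j=\sigma_0\sigma_1\cdots\sigma_{j-1},\qquad q=\frac{\sigma_c}{64},\qquad \gamma=\frac{\sigma_c^{\,c+1}}{w_{c+1}} ,$$
with $w_0=1$. Then $q^j/w_j\le64^{-j}$ for all $j$, and
$$q^j/w_j\le 64^{-c-1}\gamma\qquad\text{for } j>c. \tag{3}$$

Let $A\subseteq V$ and $|A|<\ell\le c$. A family $\mathcal B$ of $\ell$-sets containing $A$ is a *spread family with root $A$* if

- $|\mathcal B|>w_{|A|}/w_\ell$, and
- every set $J\supsetneq A$ lies in at most $w_{|J|}/w_\ell$ members of $\mathcal B$.

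Let $\mu$ be a probability distribution on graphs, and let $\mathcal Z$ be a family of nonempty subsets of $V$. A set is *$\mathcal Z$-free* if it contains no member of $\mathcal Z$. The pair $(\mu,\mathcal Z)$ is *$\varepsilon$-reliable*, where $\varepsilon>0$, if every spread family $\mathcal B$ of $\mathcal Z$-free sets, with root $A$, satisfies
$$\mu(A\text{ is a clique, but no member of }\mathcal B\text{ is})\le\varepsilon. \tag{4}$$
Enlarging $\mathcal Z$ preserves this property.

A *monotone system* has a finite set $I$ of variables with values in $[0,\infty]$. One of them is the *output* $o$. Each $i\in I$ has two arguments $i',i''\in I$, a nondecreasing function $f_i:[0,\infty]^2\to[0,\infty]$, and a family of *guards*. A guard is a subset of $V$ that is empty or has between $2$ and $c$ elements. Cycles among the arguments are allowed. The *weight* $W$ of the system is the sum of $w_{|S|}$ over all $i\in I$ and all guards $S$ of $i$.

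Each graph $G$ defines an order-preserving map $F^G$ of $[0,\infty]^I$ by
$$F^G_i(\mathbf x)=\begin{cases}f_i(x_{i'},x_{i''})&\text{if some guard of }i\text{ is a clique of }G,\\0&\text{otherwise.}\end{cases}$$
By Tarski's theorem [17], an order-preserving map $F$ of a complete lattice has a least and a greatest fixed point. The least one lies below every $\mathbf y$ with $F(\mathbf y)\le\mathbf y$. The greatest one lies above every $\mathbf x$ with $\mathbf x\le F(\mathbf x)$. We denote these fixed points of $F^G$ by $\underline{\mathbf x}(G)$ and $\overline{\mathbf x}(G)$.

**Theorem 2 (Comparison).** *Let $(\mu,\mathcal Z)$ be $\varepsilon$-reliable, and consider a monotone system of weight $W$ with $|I|\,n^c\varepsilon<1$. Then there are a graph $G$ with $\mu(G)>0$ and a $\mathcal Z$-free set $Q$ such that*
$$\underline x_o(K_Q)\le\overline x_o(G)\qquad\text{and}\qquad |Q|\ge qn-\sum_{Z\in\mathcal Z}q^{|Z|}-2^{-c-6}\gamma W-1 .$$

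The proof needs two lemmas. Let $\mathcal A$ be the family of $\mathcal Z$-free sets of size at most $c$. It contains $\emptyset$, it is closed under taking subsets, and $|\mathcal A|\le n^c$.

A family $\mathcal B\subseteq\mathcal A$ *covers* $A\in\mathcal A$ if it is a spread family with root $A$, or if it consists of a single subset of $A$. Inequality (4) holds in both cases. A function $u:\mathcal A\to[0,\infty]$ is *closed* if
$$u(A)\ge\min_{B\in\mathcal B}u(B)\qquad\text{whenever }\mathcal B\text{ covers }A .$$
Closed functions are nondecreasing under inclusion. The constant $\infty$ is closed, and so is any pointwise infimum of closed functions. Hence every $v:\mathcal A\to[0,\infty]$ has a least closed majorant $\operatorname{cl}(v)$, which is nondecreasing in $v$.

**Lemma 1.** *Let $v:\mathcal A\to[0,\infty]$ and $u=\operatorname{cl}(v)$. With $\mu$-probability at least $1-n^c\varepsilon$, the functions $u$ and $v$ have the same maximum over the cliques of $G$ that belong to $\mathcal A$.*

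*Proof.* Start with $\mathcal D=\{A\in\mathcal A:u(A)=v(A)\}$. As long as possible, add to $\mathcal D$ a new set $A$ that is covered by a family $\mathcal B_A\subseteq\mathcal D$ on which $u\ge u(A)$.

Suppose that this stops with $\mathcal D\ne\mathcal A$. Let $t$ be the maximum of $u$ outside $\mathcal D$, and let $\mathcal Y$ consist of the sets outside $\mathcal D$ that attain it. Note that $v<t$ on $\mathcal Y$. Let $t'$ be the largest value of $u$ or $v$ that is smaller than $t$. Define $u'$ by lowering $u$ to $t'$ on $\mathcal Y$, so that $v\le u'\le u$.

By the minimality of $u$, the function $u'$ is not closed. A violation can only occur at some $A\in\mathcal Y$, covered by a family $\mathcal B$ on which $u'>t'$. The members of $\mathcal B$ lie outside $\mathcal Y$ and have $u\ge t$, so they belong to $\mathcal D$. Then $A$ could have been added, a contradiction. Thus the process reaches all of $\mathcal A$.

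At most $n^c$ families $\mathcal B_A$ were used. By (4), with probability at least $1-n^c\varepsilon$, every added set $A$ that is a clique has a clique in $\mathcal B_A$. In that event, induction on the order of addition shows that for every clique $A\in\mathcal A$ there is a clique $A^*\in\mathcal A$ with $v(A^*)\ge u(A)$. $\square$

A set $B\in\mathcal A$ is a *record* of $u$ if $u(B)>u(A)$ for all $A\subsetneq B$. The empty set is always a record.

**Lemma 2.** *Let $u$ be closed, $A\subseteq V$ and $|A|\le\ell\le c$. At most $w_{|A|}/w_\ell$ records of size $\ell$ contain $A$.*

*Proof.* Fix $\ell$, and suppose that $A$ is a maximal counterexample. Then $|A|<\ell$, and the records of size $\ell$ containing $A$ form a spread family with root $A$. Since $u$ is closed, $u(A)\ge u(B)$ for one of these records $B$. This is impossible. $\square$

*Proof (Theorem 2).* Given functions $u_i:\mathcal A\to[0,\infty]$ for $i\in I$, put
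$$v_i(A)=\begin{cases}f_i\bigl(u_{i'}(A),u_{i''}(A)\bigr)&\text{if }A\text{ contains a guard of }i,\\0&\text{otherwise.}\end{cases}$$
The map $(u_i)\mapsto(\operatorname{cl}(v_i))$ preserves order. By Tarski's theorem, we may choose the $u_i$ so that $u_i=\operatorname{cl}(v_i)$ for all $i$. We will find $G$ and $Q$ with
$$\underline x_o(K_Q)\le u_o(\emptyset)\le\overline x_o(G).$$

*The graph.* Since $|I|n^c\varepsilon<1$, some $G$ with $\mu(G)>0$ satisfies the conclusion of Lemma 1 for every $v_i$. Let $x_i$ be the maximum of $u_i$ over the cliques of $G$ in $\mathcal A$. Then $x_i=v_i(A)$ for some clique $A$. If $x_i>0$, then $A$ contains a guard of $i$, and so
$$x_i=f_i\bigl(u_{i'}(A),u_{i''}(A)\bigr)\le f_i(x_{i'},x_{i''})=F^G_i(\mathbf x).$$
Hence $\mathbf x\le F^G(\mathbf x)$, which gives $\overline x_o(G)\ge x_o\ge u_o(\emptyset)$.

*The set.* We call the following sets *obstacles*:

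1. the members of $\mathcal Z$;
2. the nonempty records of $u_o$;
3. the sets $S\cup B\cup B'$ of size greater than $c$, where, for some $i$, the set $S$ is a guard of $i$, and $B$ and $B'$ are records of $u_{i'}$ and $u_{i''}$ respectively.

Suppose that $Q$ contains no obstacle. Let $y_i$ be the maximum of $u_i$ over the subsets of $Q$ in $\mathcal A$. A minimal set attaining this maximum is a record. In particular, $y_o=u_o(\emptyset)$.

If $F_i^{K_Q}(\mathbf y)>0$, then some guard $S$ of $i$ is a clique of $K_Q$. Since $|S|\ne1$, we have $S\subseteq Q$. Take records $B,B'\subseteq Q$ attaining $y_{i'}$ and $y_{i''}$. The set $A=S\cup B\cup B'$ is $\mathcal Z$-free and is not an obstacle, so it belongs to $\mathcal A$. Therefore
$$y_i\ge u_i(A)\ge v_i(A)\ge f_i(y_{i'},y_{i''}).$$
Hence $F^{K_Q}(\mathbf y)\le\mathbf y$, which gives $\underline x_o(K_Q)\le u_o(\emptyset)$.

*The size of the set.* Select each vertex independently with probability $q$. Then delete one vertex from every obstacle that is wholly selected. Some outcome is a set $Q$ without obstacles whose size is at least $qn-\sum_Oq^{|O|}$, the sum being over all obstacles $O$. By Lemma 2, those of the second kind contribute at most $\sum_{\ell\ge1}q^\ell/w_\ell<1$ to this sum.

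For the third kind, fix $i$ and a guard $S$ of size $s$. Fix also $g=|B\setminus S|$ and $g'=|B'\setminus(S\cup B)|$, which can be done in at most $(c+1)^2\le4^c$ ways. There are at most $2^c$ choices for $J=B\cap S$. For each of them, Lemma 2 allows at most
$$w_{|J|}/w_{|J|+g}\le w_s/w_{s+g}$$
records $B$; the inequality holds because the $\sigma_t$ are nonincreasing. In the same way, each $B$ leaves at most $4^cw_{s+g}/w_{s+g+g'}$ choices for $B'$.

Since $s+g+g'>c$, inequality (3) bounds the contribution of $i$ and $S$ by
$$32^c\,w_s\,64^{-c-1}\gamma=2^{-c-6}\gamma\, w_s .$$
Summing over $i$ and $S$ completes the proof. $\square$

The greatest fixed point in Theorem 2 cannot be replaced by the least one. To see this, list the graphs with clique number below $k$ as $G_0,\dots,G_{R-1}$. For each pair $e$, take a variable guarded by $e$. Let its function be $\lfloor x_o\rfloor+1$ if $x_o<R$ and $e\notin G_{\lfloor x_o\rfloor}$, and $\lfloor x_o\rfloor$ otherwise. Let $x_o$ be the maximum of these variables. This system has $O(n^2)$ variables, and $\underline x_o(G)=R$ exactly when $\omega(G)\ge k$. So monotone iteration alone can compute the clique number. The obstruction for spectral radii comes from (1), which controls all fixed points at once.

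## 4 From Nonnegative Tensors to Monotone Systems

We now apply Theorem 2 to spectral bounds. The random graph used to measure the cost below need not have distribution $\mu$.

**Theorem 3.** *Let $U$ be a spectral bound. Suppose that its expected cost is at most $N\ge1$ on some random graph in which every $j$-set, for $j\le c+1$, is a clique with probability at least $w_j$. Let $(\mu,\mathcal Z)$ be $\varepsilon$-reliable, with $2Nn^c\varepsilon<w_c$. Then some graph $G$ with $\mu(G)>0$ satisfies*
$$U(G)\ge qn-\sum_{Z\in\mathcal Z}q^{|Z|}-2^{-c}\gamma N\ln\frac1\varepsilon-1 . \tag{5}$$

*Proof.* Let $\beta<n$ be the right-hand side of (5), and suppose that $U(G)<\beta$ whenever $\mu(G)>0$. We have $U(K_Q)\ge|Q|$, the function $\phi$ is nondecreasing, and there are finitely many graphs. Hence there is $\lambda>0$ with
$$\rho(T(G))<\lambda<\rho(T(K_Q))\qquad\text{whenever }\mu(G)>0\text{ and }|Q|\ge\beta. \tag{6}$$

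*Removing large supports.* Let $T'(G)$ be the tensor formed by the terms whose support is a clique of $G$ of size at most $c$. Then $T'(G)\le T(G)$ entrywise.

Let $\mathcal Z'$ consist of the members of the search family of size $c+1$. Every support of size greater than $c$ contains a member of $\mathcal Z'$. So $T'(K_Q)=T(K_Q)$ when $Q$ is $\mathcal Z'$-free. The cost assumption gives $|\mathcal Z'|w_{c+1}\le N$, and by (3),
$$\sum_{Z\in\mathcal Z'}q^{|Z|}\le64^{-c-1}\gamma N. \tag{7}$$

*A fixed point test.* For $\mathbf y\ge\mathbf 0$, let $\Psi^G(\mathbf y)=T'(G)\mathbf z^{r-1}$, where $z_j=y_j^{1/(r-1)}$. This map preserves order and is homogeneous of degree one. For $\delta>0$, consider the equations
$$x_i=\min\bigl\{1,\ \lambda^{-1}\Psi^G_i(\mathbf x+\delta\mathbf 1)\bigr\}\quad(1\le i\le d),\qquad x_o=\max_{1\le i\le d}x_i . \tag{8}$$

If a solution has $x_o<1$, then $\Psi^G(\mathbf x+\delta\mathbf 1)=\lambda\mathbf x\le\lambda(\mathbf x+\delta\mathbf 1)$. By (1), this gives $\rho(T'(G))\le\lambda$. In view of (6), all solutions have $x_o=1$ when $G=K_Q$ for a $\mathcal Z'$-free set $Q$ of size at least $\beta$.

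Now let $\mu(G)>0$. By (1) and (6), there are $\mathbf y\ge\mathbf 1$ and $0<\xi<1$ with $\Psi^G(\mathbf y)\le\xi\lambda\mathbf y$. For a solution of (8), put $h=\max_ix_i/y_i$. Then $\mathbf x+\delta\mathbf 1\le(h+\delta)\mathbf y$, so $h\le\xi(h+\delta)$, that is, $h\le\xi\delta/(1-\xi)$. We can therefore fix $\delta$ so small that all solutions have $x_o<1$, for every $G$ with $\mu(G)>0$.

*Writing the test as a monotone system.* Let $M$ be the number of terms with support of size at most $c$. The cost assumption gives $rMw_c\le N$. If $M=0$, a single variable without guards represents (8). Otherwise, we use the following variables.

- Each term has $r-1$ variables, which multiply its coefficient by the factors $(x_j+\delta)^{1/(r-1)}$ one at a time. Here $0\cdot\infty=0$.
- The terms with first index $i$ are added along a balanced binary tree, and one further variable computes $x_i$ from their sum. If there are no such terms, $x_i$ is replaced by the constant $0$.
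- A balanced binary tree of maxima computes $x_o$ from the remaining $x_i$.

The variables of a term are guarded by its support. Every other variable is guarded by the supports of the terms below it in these trees. When none of those supports is a clique, the intended value of the variable is $0$ anyway. Thus every fixed point of the system gives a solution of (8).

The system has at most $(r+1)M\le2N/w_c$ variables, so $|I|n^c\varepsilon<1$. Each term supplies a guard to at most $r+2\lceil\log_2M\rceil\le r\log_2(4M)$ variables. Since $4M\le2N/w_c<1/\varepsilon$, we obtain
$$W\le N\log_2(1/\varepsilon)\le 2N\ln(1/\varepsilon). \tag{9}$$

Apply Theorem 2 to $(\mu,\mathcal Z\cup\mathcal Z')$. By (7), (9) and $\ln(1/\varepsilon)\ge1$, the resulting set $Q$ has size at least $\beta$. It is also $\mathcal Z'$-free. Hence $1=\underline x_o(K_Q)\le\overline x_o(G)<1$, a contradiction. $\square$

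## 5 Spectral Bounds on Random Graphs

In this section $p\in(0,1)$ is fixed, and implied constants may depend on $p$.

**Theorem 4 (Limit on Random Graphs).** *Let $n\ge n_0(p)$ and $1\le m\le n$. If a spectral bound $U$ has expected cost at most $nm^{\frac12\log_bm}$ on $G=G(n,p)$, then*
$$\Pr\Bigl(U(G)<\frac{n}{m\ln^5n}\Bigr)\le e^{-nm}.$$

To obtain so small a probability, we must find a reliable distribution inside any event of probability at least $e^{-nm}$. We condition repeatedly on failures of spread families, and discard the vertex sets that these families use too often. Related devices appear in communication complexity [18] and in the container method [19].

We need Janson's inequality [20] in the following form. Let $E_1,\dots,E_h$ be nonempty sets of pairs, not necessarily distinct, with weights $\nu_i>0$. The probability that $G(n,p)$ contains none of the $E_i$ is at most
$$\exp\Bigl(-\frac{(\sum_i\nu_i)^2}{2\Delta}\Bigr),\qquad\text{where }\ \Delta=\sum_{i,j:\,E_i\cap E_j\ne\emptyset}\nu_i\nu_j\,p^{-|E_i\cap E_j|}. \tag{10}$$
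The sum is over ordered pairs and includes $i=j$. The usual statement has $\nu_i=p^{|E_i|}$. The general one follows by repeating sets and passing to a limit, since the exponent does not change when all weights are scaled.

**Lemma 3.** *Let $c\ge2$, $\kappa\ge c^2$, $\sigma_t=p^t/\kappa$ for $t\le c$, and $\varepsilon=e^{-\kappa/(24c)}$. Let $\mathcal E$ be a set of graphs with $\Pr(G(n,p)\in\mathcal E)\ge e^{-s}$. Then there is an $\varepsilon$-reliable pair $(\mu,\mathcal Z)$ with*
$$\mu(\mathcal E)=1\qquad\text{and}\qquad\sum_{Z\in\mathcal Z}q^{|Z|}\le12\,s\,c^4q^2/p .$$

*Proof.* Put $\zeta=2c/\kappa$. A graph *misses* a spread family $\mathcal B$ with root $A$ if it contains none of the edge sets $\binom B2\setminus\binom A2$, for $B\in\mathcal B$.

We choose spread families $\mathcal B_1,\mathcal B_2,\dots$ in turn. After $t$ steps, let $\mathcal E_t$ consist of the graphs in $\mathcal E$ that miss all of $\mathcal B_1,\dots,\mathcal B_t$, and put
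$$D_t(J)=\sum_{i\le t}\frac{|\{B\in\mathcal B_i:J\subseteq B\}|}{|\mathcal B_i|}.$$
A set $J$ of size $j$, with $2\le j\le c$, is *heavy* if $D_t(J)>\zeta c^{-j}p^{\binom j2}$. Let $\mathcal Z_t$ be the family of heavy sets. If some spread family of $\mathcal Z_t$-free sets is missed with probability greater than $\varepsilon$, conditionally on $\mathcal E_t$, we take it as $\mathcal B_{t+1}$. Otherwise we stop. At every stage,
$$\Pr(\mathcal E_t)\ge e^{-s}\varepsilon^t. \tag{11}$$

For $t\ge1$, apply (10) to the edge sets of $\mathcal B_1,\dots,\mathcal B_t$, giving weight $1/|\mathcal B_i|$ to those of $\mathcal B_i$. They are nonempty, since each family is missed with positive probability. Their total weight is $t$.

To bound $\Delta$, fix $B\in\mathcal B_i$, and let $A$ be the root of $\mathcal B_i$, of size $a$. Consider the sets $B'$ whose edge set meets that of $B$, and group them by $J=B\cap B'$, of size $j$.

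If $B'\in\mathcal B_i$, then $J\supsetneq A$, and the two edge sets share $\binom j2-\binom a2$ pairs. At most a fraction $w_j/w_a=\kappa^{a-j}p^{\binom j2-\binom a2}$ of $\mathcal B_i$ contains $J$. So these $B'$ contribute to $\Delta$ at most the weight of $B$ times
$$\sum_{A\subsetneq J\subseteq B}\kappa^{a-|J|}\le(1+1/\kappa)^c-1\le\zeta .$$

If $B'$ comes from an earlier family, then $j\ge2$, and the edge sets share at most $\binom j2$ pairs. Since $B$ is $\mathcal Z_{i-1}$-free, these $B'$ contribute at most the weight of $B$ times
$$\sum_{J\subseteq B,\ |J|\ge2}D_{i-1}(J)\,p^{-\binom{|J|}2}\le\zeta\sum_{j\ge2}\binom cjc^{-j}\le\zeta .$$

Pairs from different families occur in both orders, so $\Delta\le3\zeta t$. By (10),
$$\Pr(\mathcal E_t)\le e^{-t/(6\zeta)}=\varepsilon^{2t}.$$
Together with (11), this gives $t\le s/\ln(1/\varepsilon)=12\zeta s$. In particular, the process stops.

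For the final $t$, let $\mu$ be the distribution of $G(n,p)$ conditioned on $\mathcal E_t$, and let $\mathcal Z=\mathcal Z_t$. If the root of a spread family is a clique and no member is, then the family is missed. The stopping rule therefore makes $(\mu,\mathcal Z)$ an $\varepsilon$-reliable pair.

The sum of $D_t(J)$ over all $j$-sets is at most $t\binom cj$. So there are at most $12s\,c^{2j}p^{-\binom j2}/j!$ heavy $j$-sets. Since $c^2q\le p^h$ for $h\le c$,
$$\sum_{Z\in\mathcal Z}q^{|Z|}\le\frac{12s\,c^4q^2}{p}\sum_{j=2}^c\frac1{j!}\prod_{h=2}^{j-1}\frac{c^2q}{p^h}\le\frac{12s\,c^4q^2}{p}.\qquad\square$$

*Proof (Theorem 4).* Put $\beta=n/(m\ln^5n)$. Since $U\ge1$, we may assume that $\beta>1$. Define
$$L=\log_bm,\qquad N=nb^{L^2/2},\qquad\kappa=(\ln n)^{9/2},\qquad c=\bigl\lceil L+2\sqrt{\log_b\kappa}\,\bigr\rceil+1 .$$
For large $n$, uniformly in $m$, we have $3\le c=O(\log n)$ and $\kappa\ge c^4$. Take $\sigma_t$ and $\varepsilon$ as in Lemma 3. Then
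$$w_j=\kappa^{-j}p^{\binom j2}\ \ (j\le c+1),\qquad q=\frac{p^c}{64\kappa},\qquad\gamma=p^{\binom{c+1}2}.$$

Suppose that $\mathcal E=\{G:U(G)<\beta\}$ has probability greater than $e^{-nm}$. Let $(\mu,\mathcal Z)$ be given by Lemma 3 with $s=nm$. We have $\ln(2Nn^c/w_c)=O(\log^2n)$, whereas $\ln(1/\varepsilon)=\Omega(\log^{7/2}n)$. So Theorem 3 applies, with the cost measured on $G(n,p)$.

We estimate the two losses in (5). Since $mp^{c-1}\le1$,
$$\frac1{qn}\sum_{Z\in\mathcal Z}q^{|Z|}\le\frac{12c^4mp^{c-1}}{64\kappa}\le\frac14 .$$
Since $\binom c2\ge(c-1)^2/2\ge L^2/2+2\log_b\kappa$,
$$\frac{2^{-c}\gamma N\ln(1/\varepsilon)}{qn}=\frac{8}{3c\,2^c}\,\kappa^2\,b^{L^2/2-\binom c2}\le\frac14 .$$
Hence some $G\in\mathcal E$ has $U(G)\ge qn/2-1$. On the other hand, for large $n$,
$$qn\ge\frac nm\cdot\frac{b^{-2-2\sqrt{\log_b\kappa}}}{64\kappa}=\frac nm(\ln n)^{-9/2-o(1)}\ge4\beta .$$
Thus $U(G)\ge2\beta-1>\beta$, which contradicts $G\in\mathcal E$. $\square$

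The hypergraphs of [3] attain this limit, up to a power of $\log n$, once the graph is cut into blocks.

**Theorem 5 (Attaining the Limit).** *For $n\ge n_0(p)$ and every integer $1\le m\le n$, there is a spectral bound that has expected cost $O(nm^{\frac12\log_bm})$ on $G(n,p)$ and equals $\lceil n/m\rceil\lceil4\log_bn\rceil$ with probability at least $1-1/n$.*

*Proof.* Partition $V$ into $t=\lceil n/m\rceil$ blocks of size at most $m$. Let $G'$ retain the edges of $G$ that lie inside blocks. Put $k=\lceil4\log_bn\rceil$, and let $H$ be the $k$-clique $(k+1)$-graph of $G'$. By Theorem 1,
$$\omega(G)\le t\,\omega(G')\le t\bigl(\rho(H)/k!+k\bigr).$$
This is a spectral bound. Its tensor is indexed by the $k$-subsets of $V$, and its supports are the $(k+1)$-subsets of blocks. As search family we take all subsets of blocks.

There are at most $n^{k+1}$ terms, and each survives with probability $p^{\binom{k+1}2}\le n^{-2(k+1)}$. So the first summand of (2) has expectation at most $1/n$. In particular, $\rho(H)=0$ with probability at least $1-1/n$. With $L=\log_bm$, the second summand has expectation at most
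$$t\sum_{j\ge0}\frac{b^{\,jL-\binom j2}}{j!}\le\frac{2n}m\,e\,b^{(L+1/2)^2/2}=O\bigl(nm^{L/2}\bigr).\qquad\square$$

The hypergraph in this proof is usually empty, so all the work lies in the search. Theorem 4 thus says that, on random graphs, no spectral bound improves on exhaustive search within blocks by more than a power of $\log n$.

**Corollary 1.** *Consider values that a spectral bound does not exceed on $G(n,p)$ with probability at least $1/2$.*

1. *For fixed $a>0$, the least such value at expected cost at most $n^{1+a}$ is $n\,p^{\sqrt{2a\log_bn}}$, up to a power of $\log n$.*
2. *For fixed $0<\eta<1$, the least expected cost that achieves the value $n^{1-\eta}$ is $n^{(\eta^2/2+o(1))\log_bn}$.*

*Proof.* For the first claim, use $m=b^{\sqrt{2a\log_bn}}$ in Theorem 4 and $\lfloor m/2\rfloor$ in Theorem 5. For the second, use $m=n^\eta/\ln^6n$ in Theorem 4 and $m=\lceil n^\eta\ln^2n\rceil$ in Theorem 5. $\square$

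A union bound in Theorem 4 allows the tensor to be adapted to the graph.

**Corollary 2.** *Let $n\ge n_0(p)$ and $1\le m\le n$. Fix a list of at most $2^{nm}$ spectral bounds, each of expected cost at most $nm^{\frac12\log_bm}$ on $G(n,p)$. With probability at least $1-(2/e)^{nm}$, all of them are at least $n/(m\ln^5n)$.*

For $m\ge\log_2n$, the list may contain all $n!$ relabelings of a scheme. So even an optimal ordering of the vertices, found by unlimited computation, does not overcome the limit.

The exponent $nm$ in Theorem 4 is also optimal up to a power of $\log n$, when $\ln n\le m\le n/\ln^6n$. Split $V$ into as few blocks of size at most $\lceil3m\ln^5n\rceil$ as possible. Take the $1\times1$ matrix that counts the edges inside blocks. Let $U$ be the number of blocks when this entry is zero, and $n$ otherwise. This bound meets the cost condition of Theorem 4, and it is below $n/(m\ln^5n)$ with probability $e^{-O(nm\ln^5n)}$.

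## 6 Spectral Bounds on Complete Multipartite Graphs

Complete multipartite graphs are perfect, so the theta function gives their clique number exactly. So does the bound of Amin and Hakimi, which is one plus the number of adjacency eigenvalues not exceeding $-1$. Indeed, with $h\ge2$ parts, the adjacency matrix has rank at most $h$ and a positive eigenvalue. Spectral bounds in our sense behave very differently on these graphs.

**Theorem 6 (Limit in the Worst Case).** *There is an absolute constant $C$ with the following property. For every spectral bound $U$ and every $N\ge n$, there is a complete multipartite graph $G$ with $\omega(G)\le6\log_2N$ such that either the cost on $G$ exceeds $N$, or*
$$U(G)\ge\frac{n}{C\log N\log n}.$$

We use the spread lemma of Alweiss, Lovett, Wu and Zhang [21], as sharpened by Rao [22] and stated in [23, Theorem 3]. It provides an absolute constant $K\ge2$ such that the following holds. Let $h\ge1$, $0<\varepsilon\le1/2$ and $\kappa\ge K\ln(h/\varepsilon)$. Let $\mathcal F$ be a family of at least $\kappa^h$ sets of size $h$, such that each nonempty set $J$ lies in at most $\kappa^{h-|J|}$ of them. Then a uniformly random subset of the ground set contains a member of $\mathcal F$ with probability at least $1-\varepsilon$. The case $h=1$, omitted in [23], is immediate.

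We transfer this statement to colorings by a coupling of the type introduced by McDiarmid [24].

**Lemma 4.** *Color the vertices independently and uniformly with $2c$ colors, and join two vertices when their colors differ. Let $\mu$ be the distribution of this graph. If $0<\varepsilon\le1/2$, $\kappa\ge K\ln(c/\varepsilon)$ and $\sigma_t=1/\kappa$ for all $t$, then $(\mu,\emptyset)$ is $\varepsilon$-reliable.*

*Proof.* Let $\mathcal B$ be a spread family with root $A$. Condition on any assignment of distinct colors to $A$, and order the remaining vertices. In the $i$th experiment, the first $i$ of them receive random colors and the others toss fair coins. A set is *good* if its colored vertices have distinct colors and all its other vertices show heads. The experiment succeeds if some member of $\mathcal B$ is good.

By the spread lemma, applied to the sets $B\setminus A$, experiment $0$ succeeds with probability at least $1-\varepsilon$. The last experiment succeeds exactly when some member of $\mathcal B$ is a clique. It remains to show that the probability of success never decreases.

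Consecutive experiments differ at one vertex $v$. Fix the outcomes at all other vertices. If a member of $\mathcal B$ avoiding $v$ is good, both experiments succeed. Otherwise both fail, unless $B\setminus\{v\}$ is good for some $B\in\mathcal B$ containing $v$. In that case, a coin at $v$ succeeds with probability $1/2$. A color succeeds with probability at least $1-(c-1)/(2c)>1/2$. $\square$

*Proof (Theorem 6).* Put $c=\lceil2\log_2N\rceil$, $\varepsilon=n^{-3c}$ and $\kappa=4Kc\ln n$. Lemma 4 applies, and its graphs have at most $2c\le6\log_2N$ parts. We may assume that the cost is at most $N$ on all of them. We may also assume that $\kappa\le n$, since otherwise $U\ge1$ suffices.

For $j\le c+1$, a $j$-set is a clique with probability at least $2^{-j}\ge w_j$. Since $2N<N^2\le n^c$, we have $2Nn^c\varepsilon<n^{-c}\le w_c$. Moreover $\gamma=1$, and
$$2^{-c}N\ln(1/\varepsilon)\le\kappa/N\le1.$$
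Theorem 3 gives one of these graphs $G$ with $U(G)\ge n/(64\kappa)-2$. As $U(G)\ge1$, it follows that $U(G)\ge n/(192\kappa)$. $\square$

**Corollary 3.** *Fix $0<\eta\le1$. If a spectral bound satisfies $U(G)\le n^{1-\eta}\omega(G)$ on all complete multipartite graphs, then its cost on one of them is $\exp\bigl(\Omega(\sqrt{n^\eta/\log n})\bigr)$.*

*Proof.* Let $N$ be the larger of $n$ and the maximum cost on these graphs. Theorem 6 gives $\log^2N=\Omega(n^\eta/\log n)$. For large $n$ this forces $N>n$, so $N$ is the maximum cost. $\square$

## 7 Conclusions

We have determined, up to a power of $\log n$, the trade-off between expected cost and accuracy on $G(n,p)$, with $p$ fixed, for upper bounds given by the spectral radius of a scheme. The hypergraphs of Rota Bulò and Pelillo, applied to blocks, are optimal in this sense. No scheme of polynomial cost comes close to the theta function, either on these random graphs or in the worst case.

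The results also locate the loss in the derivation of [3]. The theorem of Sós and Straus recovers $\omega(G)$ exactly, when $\omega(G)\ge k$, by maximizing the Lagrangian of the $k$-clique $(k+1)$-graph over the nonnegative unit vectors of the $k$-norm. Passing to the $(k+1)$-norm turns this maximum into a spectral radius. By Corollary 3 with $\eta=1$, no other scheme can restore exactness at a cost below $\exp(\Omega(\sqrt{n/\log n}))$.

Our theorems do not cover the lower bounds of [3], which use the Perron eigenvector and need not be monotone in the graph. We have also not determined the exact power of $\log n$ in Theorem 4.
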